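# THE PRICE OF PER-DECISION WEIGHTS IN MINIMUM-VARIANCE POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy can be optimized by repeatedly replacing it with the behavioral policy that evaluates it with the least variance. The guarantee behind this scheme was proved for trajectory-wise Importance Sampling (IS), whereas behavioral policies are commonly designed for per-decision IS. We determine what happens when the estimator is changed. Among all estimators with fixed control variates, only trajectory-wise IS with a constant shift turns variance reduction into improvement. With per-decision weights, the scheme becomes a game among the states. Over a finite horizon it converges to an equilibrium, whose worst-case performance we compute exactly. If returns are at most 1, are paid in at most $n$ installments, and have optimal mean $J^*$, the worst case is $1-(1-J^*)(2-(1-J^*)^{1/n})^n\sim\log^2(1-J^*)/n$. With discounting, every two-action polymatrix game can arise, and the iterates can approach both the best and the worst policy infinitely often. Nevertheless, two horizon-free guarantees survive. In particular, the minimum-variance behavioral policy of a target with performance $J$ earns at least $J^{4/3}/2$, and this exponent is optimal.

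## 1 INTRODUCTION

In Reinforcement Learning (RL), the best way to evaluate a policy is usually to run a different one and correct the returns by Importance Sampling (IS, Hanna et al., 2017). The paper *Exploiting Minimum-Variance Policy Evaluation for Policy Optimization*, cited here as [PO²PE] (see also Metelli et al., 2023), turns this fact into a Policy Optimization (PO) method. Its Theorem 5.2 implies that any behavioral policy that lowers the variance of the trajectory-wise IS estimator raises the expected squared return. One can therefore promote the behavioral policy to target and repeat.

Much of the work on behavioral policy design uses the *per-decision* estimator instead (Precup et al., 2000; Mukherjee et al., 2022; Liu & Zhang, 2024; Goodall et al., 2025). This estimator often has smaller variance, although not always (Liu et al., 2020), and its optimal behavioral policy is Markov and known in closed form. In deterministic environments, iterating that policy is exactly Reward-Weighted Regression (RWR), which converges to an optimal policy (Štrupl et al., 2022; Brun & Sun, 2026). Changing the estimator thus looks harmless. This suggests a question that, to our knowledge, has not been asked: "*Does variance minimization still optimize the policy when the estimator is changed, and if not, what does it compute?*"

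The answer involves time inconsistency. A per-decision weight never multiplies rewards that were already collected, so each state pursues the square of its *own* return-to-go. Moment criteria are known to conflict with dynamic programming (Sobel, 1982), and the equilibrium view of such conflicts is due to Strotz (1955). Worst-case losses have been studied for present-biased agents (Kleinberg & Oren, 2014). Adjustment dynamics have been studied for mean-variance stopping (Christensen & Lindensjö, 2019) and for non-exponential discounting, where they can cycle (Cao & Wang, 2026). In those works the inconsistency belongs to the agent's preferences. Here it is created by an unbiased estimator of the ordinary expected return.

**Outline of the Contributions** After the background (Section 2), we define the per-decision iteration (Section 3). For finite horizons, we characterize the estimators that guarantee improvement, prove convergence, and find the exact worst-case performance of the limit (Section 4). For discounted problems, we embed arbitrary two-action polymatrix games and show that convergence can fail (Section 5). We then bound the speed at which performance can deteriorate (Section 6). All proofs are in Appendix A.

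## 2 PRELIMINARIES

**Policy Optimization** A Markov Decision Process (MDP) has finite state and action sets, an initial distribution $D_0$, and, for every pair $(s,a)$, a finitely supported joint law of the reward $r\ge0$ and the next state $s'$. We write $\mathbb E_{s,a}$ for the expectation under this law. There is an absorbing zero-reward state $\perp$, at which all value functions vanish. In the *finite-horizon* setting, $\gamma=1$, the other states form layers $0,\dots,H-1$, and each transition leads to the next layer or to $\perp$. In the *discounted* setting, $\gamma\in(0,1)$.

Policies are Markov and stationary. The return is $G=\sum_t\gamma^tr_t$. We denote its conditional means by $V^\pi(s)$ and $Q^\pi(s,a)$, and its conditional second moments by $M^\pi(s)$ and $M^\pi(s,a)$. The performance is $J(\pi)=\mathbb E_{s\sim D_0}[V^\pi(s)]$, and $V^*,Q^*,J^*$ are the optimal values. An MDP is *normalized* if $G\le1$ on every trajectory from every state.

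**Importance Sampling** For a target $\pi$ and a behavioral policy $\mu$, let $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$ and $\rho_{0:t}=\rho_0\cdots\rho_t$. The trajectory-wise estimator is $\rho_{0:H-1}G$. The per-decision estimator is
$$Z^{\rm PD}=\sum_t\gamma^t\rho_{0:t}\,r_t.\tag{1}$$
It is unbiased if $\mu$ is *admissible*, meaning that $\mu(a|s)=0$ only when $\pi(a|s)Q^\pi(s,a)=0$.

For trajectories of length $H$, both estimators belong to a larger family. Let $\tau_t=(s_0,a_0,r_0,\dots,s_t)$, and let $b(\tau_t,a)$ be any real function, called a *control variate*. Define $Z^b=Z_0$ by
$$Z_H=G,\qquad Z_t=\rho_t\big(Z_{t+1}-b(\tau_t,a_t)\big)+\sum_a\pi(a|s_t)\,b(\tau_t,a).\tag{2}$$
The choice $b=0$ gives trajectory-wise IS, and $b=\sum_{i<t}r_i$ gives per-decision IS. Adding a value estimate $\widehat Q(s_t,a)$ to the latter gives the doubly robust estimator (Jiang & Li, 2016).

## 3 PER-DECISION MINIMUM-VARIANCE BEHAVIORAL POLICY

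Given a target $\pi$, consider the system
$$U(s,a)=\mathbb E_{s,a}\big[r^2+2\gamma rV^\pi(s')+\gamma^2Y(s')\big],\qquad X(s)=\sum_a\pi(a|s)\sqrt{U(s,a)},\tag{3}$$
with $Y=X^2$, and the operator
$$(\mathcal D[\pi])(a|s)=\frac{\pi(a|s)\sqrt{U(s,a)}}{X(s)}.\tag{4}$$
Where $X(s)=0$, the policy is left unchanged. The next result is due to Liu & Zhang (2024) for finite horizons. We include a proof that covers both settings.

**Proposition 3.1.** *System (3) has a unique non-negative solution. From every state $s$, the policy $\mathcal D[\pi]$ minimizes $\mathrm{Var}_\mu[Z^{\rm PD}]$ over admissible $\mu$, and the minimum is $X(s)^2-V^\pi(s)^2$. Moreover,*
$$(Q^\pi)^2\le U,\qquad V^\pi(s)^2\le X(s)^2\le Y(s)\le\sum_a\pi(a|s)U(s,a)\le M^\pi(s).\tag{5}$$

In practice, Liu & Zhang (2024) and Goodall et al. (2025) use a *one-step* variant, obtained by setting $Y=M^\pi$ in (3). Then $U(s,a)=M^\pi(s,a)$, and (5) follows from Jensen's inequality. **All results below on $\mathcal D$ hold for both variants, with the same proofs.**

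We study the iteration $\pi_{k+1}=\mathcal D[\pi_k]$ and write $V_k,Q_k,U_k,X_k,Y_k$ for the quantities associated with $\pi_k$. We ask three questions. **(Q1)** For which estimators does lower variance imply a better policy? **(Q2)** Does the per-decision iteration converge, and how good is its limit? **(Q3)** How fast can it lose performance?

## 4 FINITE-HORIZON SETTING

### 4.1 Performance Improvement

The guarantee of [PO²PE] concerns an increasing function of the return. To address **(Q1)**, we allow any such function and any control variate.

**Theorem 4.1.** *Fix $H$ layers with at least two states each, at least two actions, a full-support target $\pi$, a control variate $b$, and a strictly increasing $u:[0,\infty)\to\mathbb R$. The following are equivalent:*

*(i) in every MDP on these layers with trajectories of length $H$, every full-support $\mu$ with $\mathrm{Var}_\mu[Z^b]<\mathrm{Var}_\pi[Z^b]$ satisfies $\mathbb E_\mu[u(G)]\ge\mathbb E_\pi[u(G)]$;*

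*(ii) $b\equiv-c$ for a constant $c\ge0$, and $u(x)$ is an increasing affine function of $(x+c)^2$.*

Case (ii) is trajectory-wise IS applied to a translated return, as used in [PO²PE]. Every other fixed control variate loses the guarantee, whichever utility is chosen.

### 4.2 Convergence Properties

Call $\pi$ an *equilibrium* if, in every state $s$, it is supported on $\arg\max_aM^\pi(s,a)$. Each state then maximizes the second moment of its own return-to-go, taking the later decisions as given.

**Theorem 4.2.** *In the finite-horizon setting, from every full-support $\pi_0$, the iterates converge geometrically to an equilibrium $\pi_\infty$.*

**Example 4.1.** *In $s_0$, the agent can stop and collect 5, or collect 3 and move to $s_1$. In $s_1$, it can collect 3, or play a lottery that pays 20 with probability $1/40$. The lottery has second moment $10>9$, so $s_1$ selects it. Continuing from $s_0$ then has second moment $22<25$, so $s_0$ stops. The limit earns 5 with certainty, even if $\pi_0$ earns 6 with probability arbitrarily close to one.*

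No attitude toward risk explains this outcome, since every increasing utility prefers a certain 6 to a certain 5.

### 4.3 Exact Worst-Case Performance

The loss depends on the number of installments in which the return is paid. For $j\in[0,1]$, define
$$F_n(j)=1-(1-j)\big(2-(1-j)^{1/n}\big)^n.\tag{6}$$

**Theorem 4.3.** *Consider normalized finite-horizon MDPs in which every trajectory contains at most $n$ non-zero rewards.*

*(i) If $\pi_0(a|s)\ge\pi_{\min}>0$ for all $(s,a)$, then for every $K\ge1$,*
$$\Big(\prod_{k<K}J(\pi_k)\Big)^{1/K}\ge\pi_{\min}^{2H/K}F_n(J^*).$$
*In particular, $J(\pi_\infty)\ge F_n(J^*)$.*

*(ii) For all $n\ge1$, $j\in(0,1)$, and $\delta>0$, there is such an MDP, with two actions and $H=n$, in which the optimal policy earns $j$ with certainty and $J(\pi_\infty)\le F_n(j)+\delta$ for every full-support $\pi_0$.*

The case $n=1$ covers trajectory-wise IS: store the accumulated reward in the state and pay it at the end. It gives $F_1(j)=j^2$ at every horizon. In contrast, for fixed $j<1$, we have $nF_n(j)\to\log^2(1-j)$.

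For instance, let $J^*=0.99$ and $n=H=1000$. Trajectory-wise variance minimization is guaranteed to reach performance $0.98$, whereas per-decision variance minimization can converge to $0.021$.

## 5 DISCOUNTED SETTING

Theorem 4.2 relies on later states settling first. When states can be revisited, the game among them is far less restricted. For $N$ non-absorbing states and actions $\pm1$, describe a policy by $y_i=\pi(+1|i)-\pi(-1|i)$, and let $z_i=\operatorname{artanh}y_i$.

**Theorem 5.1.** *Let $\gamma\in(0,1)$, and let $g(y)=Ay+\beta$ be any affine map of $\mathbb R^N$. For every sufficiently small $\epsilon>0$, there is an MDP on these states with the following properties:*

*(i) $J$ is a strictly increasing affine function of $\sum_iy_i$;*

*(ii) $y$ is an equilibrium if and only if $y_i=\operatorname{sign}g_i(y)$ whenever $g_i(y)\ne0$;*

*(iii) on full-support policies, $\mathcal D$ is the map*
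$$z_i\ \mapsto\ z_i+\tfrac12\operatorname{artanh}\big(\eta(y)\,g_i(y)\big),\qquad \tfrac14(1-\gamma)^2\epsilon^2\le\eta(y)\le\epsilon^2.\tag{7}$$

In a two-action polymatrix game, each player's payoff difference is an affine function $g_i$ of the other players' mixed strategies. Condition (ii) is then the Nash condition, and (7) is a multiplicative-weights dynamic for the game.

**Corollary 5.2.** *Fix $\gamma\in(0,1)$.*

*(i) There is an MDP with two non-absorbing states and two actions such that, from every full-support $\pi_0$ other than the uniform policy,*
$$\liminf_kJ(\pi_k)=\min_\pi J(\pi)<\max_\pi J(\pi)=\limsup_kJ(\pi_k).$$

*(ii) For rational $\gamma$, computing an equilibrium of a discounted MDP is PPAD-hard.*

Thus, every step can solve its evaluation problem exactly while the sequence returns forever to the vicinity of the worst policy.

## 6 HORIZON-FREE GUARANTEES

Theorem 4.3(ii) rules out a positive bound in terms of $J(\pi_0)<1$ that is uniform over both horizons and iterations. We now answer **(Q3)** with bounds that are uniform over horizons. They hold in both settings, including when the iteration does not converge.

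**Theorem 6.1.** *In a normalized MDP, every policy $\pi$ satisfies*
$$J(\mathcal D[\pi])\ge\tfrac12J(\pi)^{4/3}.$$
*No exponent smaller than $4/3$ is valid, whatever positive constant replaces $1/2$.*

This result is also relevant when evaluation is the only goal, because it limits the reward sacrificed while collecting minimum-variance data. Applying it repeatedly would allow a doubly exponential decay. On average, the decay is at most inversely proportional to the number of iterations.

**Theorem 6.2.** *Let $K>1$ and $w_k=\frac1K(1-\frac1K)^k$. In a normalized MDP, for every $\pi_0$,*
$$\prod_{k\ge0}J(\pi_k)^{w_k}\ \ge\ \frac{2J(\pi_0)^2}{K+1}.$$

The left-hand side is a geometric mean over an effective window of $K$ iterations. The bound does not involve $H$, $\gamma$, or $\pi_{\min}$.

## 7 DISCUSSION AND CONCLUSIONS

The connection between variance reduction and improvement depends on the estimator. Per-decision weights replace one objective with a game, at a worst-case cost proportional to the number of installments.

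They can still be used safely if the objective is changed. Let $\mathcal L(\mu)=\mathbb E_\mu[\sum_t\gamma^t\rho_{0:t}^2r_t]$. In a normalized MDP, Cauchy–Schwarz gives $\mathbb E_\mu[(Z^{\rm PD})^2]\le\mathcal L(\mu)$. The argument of [PO²PE], namely $1/\rho\ge2-\rho$, applies to each reward separately and gives $J(\mu)-J(\pi)\ge\mathcal L(\pi)-\mathcal L(\mu)$ for admissible $\mu$. Minimizing this upper bound therefore improves the expected return, although minimizing the variance itself need not.

Our analysis concerns exact updates over tabular policies. Theorem 4.1 does not cover control variates that adapt to the MDP, and we do not know whether the rate $1/K$ in Theorem 6.2 is attained.

## A PROOFS AND DERIVATIONS

The identity $X_k\pi_{k+1}=\pi_k\sqrt{U_k}$ holds even where $X_k=0$. As in the analyses of RWR by Štrupl et al. (2022) and Brun & Sun (2026), it telescopes:
$$\pi_k(a|s)\prod_{i<k}X_i(s)=\pi_0(a|s)\prod_{i<k}\sqrt{U_i(s,a)}.\tag{8}$$
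Given positive weights $w_k$ summing to one, we write $\langle f\rangle=\prod_kf_k^{w_k}$ for the geometric mean of a bounded non-negative sequence. It is monotone, homogeneous, and superadditive (Lemma A.1).

### A.1 Proofs of Section 3

**Proof of Proposition 3.1.** On non-negative functions vanishing at $\perp$, define
$$(Tx)(s)=\sum_a\pi(a|s)\sqrt{\mathbb E_{s,a}[r^2+2\gamma rV^\pi(s')+\gamma^2x(s')^2]}.$$
The map $T$ is monotone and, by Minkowski's inequality, $\gamma$-Lipschitz in the sup norm. For finite horizons, $T^H$ is constant. In both settings, its iterates therefore converge to a unique fixed point $X$. Jensen's inequality gives $TV^\pi\ge V^\pi$. Hence $X\ge V^\pi$ and $U\ge(Q^\pi)^2$, so $\mathcal D[\pi]$ is admissible.

For admissible $\mu$, the second moment $N^\mu(s)$ of $Z^{\rm PD}$ satisfies
$$N^\mu(s)=\sum_{a:\mu(a|s)>0}\frac{\pi(a|s)^2}{\mu(a|s)}\,\mathbb E_{s,a}\big[r^2+2\gamma rV^\pi(s')+\gamma^2N^\mu(s')\big].$$
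It is the least non-negative solution, because every such solution bounds, by induction, the second moments of the partial sums of (1). For an omitted action, either $\pi(a|s)=0$ or the expectation vanishes. Cauchy–Schwarz thus gives $\sqrt{N^\mu}\ge T\sqrt{N^\mu}$, so $\sqrt{N^\mu}\ge\lim_mT^m0=X$. For $\mu=\mathcal D[\pi]$, the function $X^2$ solves the displayed equation, and equality follows.

Finally, taking $\mu=\pi$ gives $X^2\le M^\pi$ and hence $U(s,a)\le M^\pi(s,a)$. Together with Jensen's inequality, this proves (5). ∎

### A.2 Proofs of Section 4

**Proof of Theorem 4.1.** Assume (ii) and write $\rho=\rho_{0:H-1}$. Then $Z^b+c=\rho(G+c)$, so lower variance means $\mathbb E_\pi[\rho(G+c)^2]<\mathbb E_\pi[(G+c)^2]$. As in [PO²PE], the inequality $1/\rho\ge2-\rho$ gives $\mathbb E_\mu[(G+c)^2]>\mathbb E_\pi[(G+c)^2]$.

Now assume (i). We prove the following claim by backward induction on $t$. For every history $\tau_t$ with accumulated reward $C$, the value $b(\tau_t,a)=b(\tau_t)$ is independent of $a$ and at most $C$, and $u$ is an increasing affine function of $(x-b(\tau_t))^2$ on $[C,\infty)$.

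Fix $\tau_t$ and two actions $a\ne a'$. Build an MDP that starts at $s_0$ and follows $\tau_t$ deterministically as long as its actions are played. After any deviation, it uses only states outside $\tau_t$. Thus $\tau_t$ is the only history reaching $s_t$, and it has probability $p>0$. Set the rewards after time $t$ to zero. The laws $\nu,\nu'$ of $G$ after playing $a,a'$ in $s_t$ can be any finitely supported laws on $[C,\infty)$.

Let $\mu$ differ from $\pi$ only by moving mass $\epsilon$ from $a'$ to $a$ in $s_t$. By the induction hypothesis, $Z_{t+1}=G$. Moreover, $Z_0-Z_t$ is a function of the history at time $t$, and the conditional mean of $Z_t$ does not depend on $\epsilon$. With $\phi_a(x)=(x-b(\tau_t,a))^2$, we obtain
$$\mathrm{Var}_\mu[Z^b]=\text{const}+p\left(\frac{\pi(a|s_t)^2\,\mathbb E_\nu\phi_a}{\pi(a|s_t)+\epsilon}+\frac{\pi(a'|s_t)^2\,\mathbb E_{\nu'}\phi_{a'}}{\pi(a'|s_t)-\epsilon}\right).$$
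The expected utility changes by $p\epsilon(\mathbb E_\nu u-\mathbb E_{\nu'}u)$. Differentiating at $\epsilon=0$ and using (i) gives
$$\mathbb E_\nu\phi_a>\mathbb E_{\nu'}\phi_{a'}\ \Longrightarrow\ \mathbb E_\nu u\ge\mathbb E_{\nu'}u.\tag{9}$$

For point masses at $x<x'$, (9) forces $\phi_a(x)\le\phi_{a'}(x')$. Letting $x'\downarrow x$ and exchanging the actions shows that $\phi_a=\phi_{a'}=:\phi$. The same inequality shows that $\phi$ is non-decreasing on $[C,\infty)$. So $b(\tau_t,\cdot)$ is a constant that is at most $C$, and $\phi$ is strictly increasing there.

Given $C\le x<x'<x''$, choose $q\in(0,1)$ with $\phi(x')=(1-q)\phi(x)+q\phi(x'')$. Apply (9) in both directions, comparing the point mass at $x'$ with mixtures of $x$ and $x''$ whose weight tends to $q$ from either side. This gives $u(x')=(1-q)u(x)+qu(x'')$. Hence $u$ is affine in $\phi$, which proves the claim.

Any two half-lines $[C,\infty)$ overlap, so the vertex $b(\tau_t)$ is the same for all histories. At $t=0$ we have $C=0$, so this vertex is non-positive and (ii) follows. ∎

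**Proof of Theorem 4.2.** If $\pi_k$ gives positive probability to every action with $Q^*>0$, then $U_k\ge Q_k^2>0$ on these actions, and $\pi_{k+1}$ has the same property. Hence $U_k(s,a)>0$ for all $k$ whenever $Q^*(s,a)>0$.

We proceed backward over the layers. Suppose that on all layers after that of $s$:

- $\pi_k$, $V_k$, and $Y_k$ converge geometrically to $\pi_\infty$, $V^{\pi_\infty}$, and $M^{\pi_\infty}$;
- $\pi_\infty$ satisfies the equilibrium condition;
- $M^{\pi_\infty}>0$ wherever $V^*>0$.

By (3), $U_k(s,a)$ converges geometrically to $m_a=M^{\pi_\infty}(s,a)$. If $V^*(s)=0$, all values at $s$ vanish and the policy there is constant. Otherwise, $m=\max_am_a>0$, and (8) gives
$$\pi_k(a|s)\propto\pi_0(a|s)\prod_{i<k}\sqrt{U_i(s,a)/m}.$$
If $m_a=m$, the factors are positive and approach one geometrically, so the product converges geometrically to a positive number. If $m_a<m$, it converges geometrically to zero. Therefore $\pi_k(\cdot|s)$ converges geometrically to a distribution on the maximizers. It follows that $V_k(s)\to V^{\pi_\infty}(s)$, and that both $X_k(s)^2$ and $\sum_a\pi_k(a|s)U_k(s,a)$ tend to $m=M^{\pi_\infty}(s)$, all geometrically. By (5), so does $Y_k(s)$. ∎

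**Proof of Theorem 4.3.** *(i)* We replace the equilibrium condition by a no-regret inequality, in the spirit of Roughgarden (2015). Use uniform weights on $k<K$, and let $\kappa=\pi_{\min}^{2/K}$. Since $\pi_K\le1$, Equation (8) gives $\langle X(s)^2\rangle\ge\kappa\langle U(s,a)\rangle$ for every $a$. By (3), (5), and superadditivity,
$$\langle X(s)^2\rangle\ge\kappa\,\mathbb E_{s,a}\big[r^2+2r\langle V(s')\rangle+\langle X(s')^2\rangle\big].\tag{10}$$
Suppose that $s$ lies in layer $t$, and that every trajectory from $s$ has return at most $B>0$ and at most $m\ge1$ non-zero rewards. We claim that
$$\langle X(s)^2\rangle\ge\kappa^{H-t}B^2F_m\big(V^*(s)/B\big).\tag{11}$$
We argue by backward induction, taking an optimal action in (10). Since $F_m$ is convex (Lemma A.2), it suffices to show that, for each outcome $(r,s')$, the bracket in (10) is at least
$$\kappa^{H-t-1}B^2F_m\big((r+V^*(s'))/B\big).$$
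If $V^*(s')=0$, this follows from $F_m(j)\le j^2$. If $V^*(s')>0$ and $r=0$, it is the induction hypothesis.

In the remaining case, $m\ge2$, and the returns from $s'$ are at most $B'=B-r>0$. By (5), $X_k(s')^2\le M^{\pi_k}(s')\le B'V_k(s')$. Set $x=r/B$ and $j'=V^*(s')/B'$. Using the induction hypothesis and $B'^2+2rB'=B^2-r^2$, the bracket is at least
$$r^2+\Big(1+\frac{2r}{B'}\Big)\langle X(s')^2\rangle\ \ge\ \kappa^{H-t-1}B^2\big[x^2+(1-x^2)F_{m-1}(j')\big].$$
Since $x+(1-x)j'=(r+V^*(s'))/B$, Lemma A.2 completes the proof of (11).

Now take $B=1$ and $m=n$, and recall that $J(\pi_k)\ge\mathbb E_{D_0}[X_k^2]$. Superadditivity and the convexity of $F_n$ give the stated bound. The bound on $J(\pi_\infty)$ follows by letting $K\to\infty$.

*(ii)* Let $\theta=(1-j)^{1/n}$ and $x=1-\theta$. Consider a chain $s_0,\dots,s_{n-1}$, started at $s_0$, with $s_n=\perp$. In $s_t$, the action *continue* pays $x\theta^t$ and leads to $s_{t+1}$. The action *stop* ends the episode and pays $\theta^t$ with probability $p_t$, and zero otherwise, where
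$$p_n=0,\qquad p_t=x^2+(1-x^2)p_{t+1}+\epsilon.$$
The reward collected before $s_t$ is $1-\theta^t$, so the MDP is normalized. As $\epsilon\to0$, we have $p_t\to1-(1-x^2)^{n-t}<1-\theta^{n-t}$. For small $\epsilon>0$, the $p_t$ are therefore probabilities, and always continuing is optimal. That policy earns $1-\theta^n=j$ with certainty.

If all later states stop, continuing from $s_t$ has second moment
$$\theta^{2t}\big[x^2+(2x\theta+\theta^2)p_{t+1}\big]=\theta^{2t}(p_t-\epsilon),$$
whereas stopping has second moment $\theta^{2t}p_t$. The unique equilibrium thus stops everywhere. By Theorem 4.2, $J(\pi_\infty)=p_0\le F_n(j)+n\epsilon$. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 5.1.** Start uniformly on the $N$ states. Regardless of the state and action, move to each state $j$ with probability $1/(2N)$, and to $\perp$ with probability $1/2$. Let $P$ be the $N\times N$ matrix with all entries equal to $1/(2N)$, and set
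$$C=\frac N\gamma A(I-\gamma P),\qquad d=\epsilon^2\beta-\epsilon A\mathbf 1.$$
Under action $\sigma\in\{\pm1\}$, the transition $i\to j$ pays $1+\sigma\epsilon C_{ij}$. The transition $i\to\perp$ pays a random reward in $\{0,1,2\}$, whose law is chosen so that
$$\mathbb E_{i,\sigma}[r]=1+\sigma\epsilon,\qquad\mathbb E_{i,\sigma}[r^2]=\tfrac43+\sigma d_i.$$
The three probabilities solve a non-singular linear system, and they all equal $1/3$ at $\epsilon=0$. For small $\epsilon$, the construction is therefore valid and all rewards lie in $[0,2]$.

The Bellman equation is $(I-\gamma P)V^\pi=\mathbf 1+\epsilon y$. Averaging it gives $J=(1+\frac\epsilon N\sum_iy_i)/(1-\gamma/2)$, which proves (i). It also gives $\frac\gamma NCV^\pi=A(\mathbf 1+\epsilon y)$. Substituting into (3),
$$U(i,\sigma)=W(y)+\sigma\epsilon^2g_i(y),\qquad W(y)=\tfrac43+\frac1{2N}\sum_j\big(2\gamma V^\pi(j)+\gamma^2Y(j)\big).$$
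The same calculation with $Y=M^\pi$ shows that $M^\pi(i,+1)-M^\pi(i,-1)=2\epsilon^2g_i(y)$, which proves (ii).

By (4), $z_i$ increases by $\frac14\log\big(U(i,+1)/U(i,-1)\big)$. This is (7) with $\eta=\epsilon^2/W$. Finally, $W\ge4/3$, and $W\le4/(1-\gamma)^2$ because $W$ is the average of $U(i,\pm1)\le M^\pi(i,\pm1)$. ∎

**Proof of Corollary 5.2.** *(i)* We use an outward spiral of the kind studied by Bailey & Piliouras (2018). Take
$$g(y)=\big(y_2+\tfrac12y_1,\ -y_1+\tfrac12y_2\big).$$
For small $\epsilon$, the step in (7) is $\Delta=\frac\eta2(g(y)+e)$, with $\|e\|\le\|y\|/10$ in the Euclidean norm. The function $E(z)=\sum_i\log\cosh z_i$ is convex and has gradient $y$. Hence
$$E(z+\Delta)-E(z)\ge y\cdot\Delta\ge\eta\|y\|^2/5.$$
Let $z^{(k)}$ be the iterates, with $z^{(0)}\ne0$. Since $E$ does not decrease, $\|y^{(k)}\|$ stays bounded away from zero. Thus $E(z^{(k)})\to\infty$ and $\|z^{(k)}\|\to\infty$. The steps are bounded, so $\|z^{(k)}\|=O(k)$.

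Write $m=\|z\|_\infty$ and $z\times v=z_1v_2-z_2v_1$. The products $z_1y_2$ and $z_2y_1$ have the same sign, so
$$z\times g(y)=-z\cdot y+\tfrac12(z_1y_2-z_2y_1)\le-m\tanh m+\tfrac m2.$$
Also, $|z\times e|\le m/5$. Once $\tanh m\ge4/5$, we get $z\times\Delta\le-\eta m/20$.

The signed angle from $z$ to $z+\Delta$ has sine $(z\times\Delta)/(\|z\|\,\|z+\Delta\|)$. Along the iterates, this angle tends to zero and is eventually at most $-c/k$ for some $c>0$. The iterates therefore wind around the origin infinitely often, with vanishing angular steps, and their directions accumulate at every point of the circle. Along subsequences with limiting directions $\pm(1,1)/\sqrt2$, we have $y^{(k)}\to\pm(1,1)$. By Theorem 5.1(i), these are the best and the worst policy.

*(ii)* Finding a Nash equilibrium of a polymatrix game with two actions per player is PPAD-hard (Deligkas et al., 2022). Apply Theorem 5.1 to its payoff differences. The rewards and probabilities in the construction are polynomials of degree at most two in $\epsilon$, with coefficients of polynomial bit size. A valid $\epsilon$ of polynomial bit size can thus be computed, and Theorem 5.1(ii) completes the reduction. ∎

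### A.4 Proofs of Section 6

**Proof of Theorem 6.1.** Let $\mu=\mathcal D[\pi]$. We prove two inequalities at every state.

*First, $X^2\le2V^\mu$.* Reweighting by $\sqrt U$ cannot decrease the mean of $U$. Also, $r^2+2\gamma rV^\pi(s')\le2r$ by normalization. Hence (5) gives
$$Y(s)\le\sum_a\mu(a|s)U(s,a)\le\sum_a\mu(a|s)\,\mathbb E_{s,a}[2r+\gamma Y(s')].$$
Iterating this inequality yields $X^2\le Y\le2V^\mu$.

*Second, $XV^\mu\ge(V^\pi)^2/2$.* Let $\psi=\sqrt{XV^\mu}$, and let $v_m\le V^\pi$ be the expected return of $\pi$ over $m$ steps. We show by induction that $\psi\ge v_m/\sqrt2$, starting from $v_0=0$. Set
$$\ell=\sqrt{r^2+2\gamma rV^\pi(s')+\gamma^2X(s')^2}\ \ge\ \max\{r+\gamma V^\pi(s'),\ \gamma X(s')\}.$$
We have $\psi(s)^2=\sum_a\pi(a|s)\sqrt{U(s,a)}\,Q^\mu(s,a)$ and $\sqrt{U(s,a)}\ge\mathbb E_{s,a}[\ell]$. The Jensen and Cauchy–Schwarz inequalities give
$$\psi(s)\ge\sum_a\pi(a|s)\,\mathbb E_{s,a}\sqrt{\ell\,\big(r+\gamma V^\mu(s')\big)}.$$
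The quantity under the root is at least
$$r\big(r+\gamma V^\pi(s')\big)+\gamma^2\psi(s')^2\ge\tfrac12\big(r+\gamma v_m(s')\big)^2.$$
Thus $\psi\ge v_{m+1}/\sqrt2$, and we let $m\to\infty$.

Together, the two inequalities give $(V^\pi)^2/2\le\sqrt2\,(V^\mu)^{3/2}$, that is, $V^\mu\ge\frac12(V^\pi)^{4/3}$. Averaging over $D_0$ and applying Jensen's inequality proves the bound.

For optimality of the exponent, take a single decision and let $\pi$ be uniform over two actions. One pays $\epsilon^3$ with certainty, and the other pays 1 with probability $\epsilon^4$. Then $J(\pi)\ge\epsilon^3/2$. The policy $\mu$ plays the first action with probability at most $\epsilon$, so $J(\mu)\le2\epsilon^4$. ∎

**Proof of Theorem 6.2.** Let $\lambda=1-1/K$, so that $w_k=(1-\lambda)\lambda^k$. Define
$$\psi(s)=\langle X(s)\rangle^\lambda\langle V(s)\rangle^{1-\lambda},\qquad\psi(s,a)=\langle U(s,a)\rangle^{\lambda/2}\langle Q(s,a)\rangle^{1-\lambda}.$$
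We show that $\psi$ satisfies a Bellman inequality for the *initial* policy.

Multiplying (8) by $Q_k(s,a)$ and summing over actions gives
$$V_k(s)\prod_{i<k}X_i(s)=\sum_a\pi_0(a|s)\,Q_k(s,a)\prod_{i<k}\sqrt{U_i(s,a)}.$$
Take the geometric mean over $k$. Since $\sum_{k>i}w_k=K\lambda w_i$, superadditivity gives $\psi(s)^K\ge\sum_a\pi_0(a|s)\psi(s,a)^K$. By Jensen's inequality,
$$\psi(s)\ge\sum_a\pi_0(a|s)\psi(s,a).\tag{12}$$

Next, put $v=\gamma\langle V(s')\rangle$ and $x=\gamma\langle X(s')\rangle$. Superadditivity gives $\langle U(s,a)\rangle\ge\mathbb E_{s,a}[r^2+2rv+x^2]$ and $\langle Q(s,a)\rangle\ge\mathbb E_{s,a}[r+v]$. The function $(p,q)\mapsto p^{\lambda/2}q^{1-\lambda}$ is increasing and concave, so
$$\psi(s,a)\ge\mathbb E_{s,a}[\varphi(r)],\qquad\varphi(r)=(r^2+2rv+x^2)^{\lambda/2}(r+v)^{1-\lambda}.$$
Here $\varphi(0)=\gamma\psi(s')$. For $r>0$, set $\zeta=(r+v)/\sqrt{r^2+2rv+x^2}$. Then
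$$\varphi'(r)=\lambda\zeta^{2-\lambda}+(1-\lambda)\zeta^{-\lambda}\ \ge\ c:=2(K+1)^{-(1-\lambda/2)},$$
because the minimum over $\zeta>0$ occurs at $\zeta^2=(1-\lambda)/(2-\lambda)=1/(K+1)$. Combining this with (12),
$$\psi(s)\ge\sum_a\pi_0(a|s)\,\mathbb E_{s,a}[c\,r+\gamma\psi(s')].$$
Iterating gives $\psi\ge cV_0$.

Normalization and (5) imply $X_k^2\le V_k$, so $\psi\le\langle V\rangle^{1-\lambda/2}$. Since $1\le2/(2-\lambda)\le2$ and $V_0\le1$,
$$\langle V(s)\rangle\ge\frac{(2V_0(s))^{2/(2-\lambda)}}{K+1}\ge\frac{2V_0(s)^2}{K+1}.$$
Averaging over $D_0$, with superadditivity and Jensen's inequality, concludes the proof. ∎

### A.5 Technical Lemmas

**Lemma A.1** (Mahler's inequality). *For bounded non-negative sequences, $\langle f+g\rangle\ge\langle f\rangle+\langle g\rangle$.*

*Proof.* If $\langle f+g\rangle=0$, the claim follows from monotonicity. Otherwise, the weighted AM–GM inequality gives $\langle f/(f+g)\rangle+\langle g/(f+g)\rangle\le1$. Multiply by $\langle f+g\rangle$. ∎

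**Lemma A.2.** *The function $F_n$ is convex on $[0,1]$, and $F_n(j)\le j^2$. For $n\ge2$ and $x,j\in[0,1]$,*
$$F_n\big(x+(1-x)j\big)\le x^2+(1-x^2)F_{n-1}(j).$$

*Proof.* Let $\theta=(1-j)^{1/n}$. Then $F_n'(j)=2(1-\theta)(2-\theta)^{n-1}$, which increases with $j$, so $F_n$ is convex.

Suppose that $x_1,\dots,x_n\in[0,1]$ satisfy $\prod_i(1-x_i)=1-j$. By AM–GM, their average is at most $1-\theta$. By AM–GM again, $\prod_i(1+x_i)\le(2-\theta)^n$, with equality when every $x_i$ equals $1-\theta$. Therefore
$$1-F_n(j)=\max\Big\{\prod_i(1-x_i^2)\ :\ x_i\in[0,1],\ \prod_i(1-x_i)=1-j\Big\}.$$
The feasible point $(j,0,\dots,0)$ gives $F_n(j)\le j^2$. Appending $x$ to a maximizer for $F_{n-1}(j)$ gives the last inequality. ∎
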